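# Limited-Memory Stochastic Methods Need $d^{\Theta(\sqrt\alpha)}$ Exact Gaussian Examples at Condition Number $d^\alpha$

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic limited-memory quasi-Newton methods aim to obtain Newton's indifference to conditioning while storing only a few vectors. We prove that no limited-memory method achieves this on streaming least squares, even with Gaussian features, noiseless labels and a condition number polynomial in the dimension $d$. At condition number $d^\alpha$, every algorithm with $d^{7/6}$ bits of memory needs $d^{\Omega(\sqrt\alpha)}$ examples to reach constant error. With unrestricted memory, $d$ examples suffice. The algorithm may read each example exactly and perform any computation on it. The exponent is sharp up to a constant factor, since $d^{O(\sqrt\alpha)}$ examples suffice with $O(d\log d)$ bits. For these memory sizes, this determines the growth of the sample complexity in the model of a conjecture of Sharan, Sidford and Valiant.

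## 1. Introduction

Stochastic L-BFGS [1], its variance-reduced form [2] and the asynchronous method AsySQN of Tong et al. [3] are designed for large ill-conditioned problems. Tong et al. argue that their method retains the affine invariance of second-order methods, and they test it on ill-conditioned least squares. Their argument, however, requires an epoch length that grows with the condition number $\kappa$. We ask whether any stochastic method with limited memory can avoid such a cost.

Sharan, Sidford and Valiant [4] posed the cleanest form of this question. A learner sees examples $(a,\langle a,x^*\rangle)$, where $a$ is Gaussian with an unknown covariance of condition number $\kappa\le\mathrm{poly}(d)$. They conjectured that it needs $\Omega(d^2)$ bits of memory or $d\cdot\mathrm{poly}(\kappa)$ examples. The lower bounds we know of for Gaussian examples [4, 5] concern isotropic data and exceed $d$ by at most a logarithm of the accuracy. The quadratic space bound of [6] concerns a stream of only $d$ equations. Accelerated stochastic gradient descent needs $\tilde O(d\sqrt\kappa)$ examples [7], and clustered spectra permit fewer [8].

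Stronger memory lower bounds hold for nonsmooth optimization [9] and for feasibility problems [10, 11]. There, an oracle withholds information until the algorithm queries a suitable vector. An exact example withholds nothing: it depends on the covariance at every scale, and the learner can store it, combine it with others and decode it later. Raz's argument for parities [12] copes with stored examples, but it uses the fact that parities cannot be learned gradually. Regression can be. Table 1 compares these results.

**Table 1.** Lower bounds under memory constraints.

| Work | Access | Memory (bits) | Lower bound |
|---|---|---|---|
| [4] | isotropic examples, tiny label noise | $d^2/4$ | $\Omega(d\log\log(1/\epsilon))$ |
| [5] | exact isotropic examples | $O(d^2)$ | $\Omega(d\log(1/\epsilon))$ |
| [9] | subgradient oracle | $d^{5/4-\delta}$ | $\tilde\Omega(d^{1+4\delta/3})$ |
| [10], randomized | separation oracle | $d^{5/4-\delta}$ | polynomial in $1/\epsilon$ |
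| This paper | exact Gaussian examples, $\kappa=d^\alpha$ | $d^{7/6}$ | $d^{\Omega(\sqrt\alpha)}$ |

### 1.1. Contributions

Our main result, Theorem 4.7, is the last row of Table 1. No fixed polynomial in $d$ and $\log\kappa$ bounds the sample complexity of limited-memory regression. We do not reach the quadratic memory threshold conjectured in [4].

The key new tool is Theorem 4.5. It shows that any short summary of a batch of exact, suitably masked examples can be simulated from a few row and column combinations of the hidden data. Each application shortens the algorithm by a factor $d^{\Omega(1)}$. Applying it $k$ times costs $d^{O(k^2)}$ in the condition number.

Several ideas come from earlier work. Nested layers follow Blanchard [10], who builds on [9]. The use of Wishart Schur complements follows [13]. Restoring a density bound by revealing a small part of the input comes from presampling and lifting [14, 15]. The companion upper bound adapts the shift-and-round recursion of Saks and Zhou [16].

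### 1.2. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_\Sigma^2=v^T\Sigma v$. Distances and balls in spaces of matrices use $\|\cdot\|_F$. The orthogonal projections onto $V$ and $V^\perp$ are $\Pi_V$ and $\Pi_V^\perp$. A *standard* matrix has independent $N(0,1)$ entries. For a kernel $g$, $\hat g$ is its Fourier transform and $\|g\|_1$ is its total mass in absolute value. TV is total variation distance. Asymptotics are for $d\to\infty$.

## 2. Algorithm

We minimize
$$f(x)=\tfrac12E(\langle a,x\rangle-b)^2,\qquad a\sim N(0,\Sigma),\quad b=\langle a,x^*\rangle,\tag{1}$$
where $d^{-\alpha}I\preceq\Sigma\preceq I$, $\|x^*\|\le1$, and $\alpha\ge1$ is fixed.

### 2.1. Review of the limited-memory model

A *learner* reads independent examples one at a time, as in [4]. Its next memory state is an arbitrary randomized function of the time, its current state and the exact example. Its output is a function of its last state.

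An asynchronous stochastic L-BFGS method on fresh examples is such a learner. We order its example reads in time and count the shared and private memory of all threads. The scheduler may be any randomized function of the time and this memory.

### 2.2. A preconditioner that is recomputed instead of stored

Let $\bar\Sigma\preceq I$ be the covariance of $(a,b)/\sqrt2$. Put $\eta_j=d^{-j(j+1)/2}$, $P_0=I$ and $C_j=P_{j-1}^T(\bar\Sigma+\eta_jI)P_{j-1}$. Draw and store independent shifts $\omega_j$, uniform on $d^{-4}\{1,\dots,d^4\}$.

**Algorithm 1** (one entry of $P_j$).

1. Whenever an entry of $\tilde C_j$ is needed, recompute the two relevant columns of $P_{j-1}$. Estimate the entry of $C_j$ from $d^{2j+14}$ fresh examples, and round it down to the grid $d^{-j-2}(\mathbb Z+\omega_j)$.
2. With $\tilde C_j=L_jL_j^T$ the Cholesky factorization, return the requested entry of $P_{j-1}L_j^{-T}$, computed to within $d^{-3}$ by a deterministic rule.

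**Theorem 2.1.** *Some learner with $O_\alpha(d\log d)$ bits and $d^{O(\sqrt\alpha)}$ examples finds $x^*$ to error $4/\sqrt d$ with probability $1-o(1)$.*

*Proof.* The matrix $C_j$ depends only on earlier shifts. With probability $1-O(1/d)$, all its entries are farther than $d^{-j-6}$ from the grid. By Bernstein's inequality, each estimate then rounds to the same value as the true entry, except with probability $e^{-\Omega(d^2)}$. Thus all recomputations agree.

Suppose that $\frac12I\preceq P_{j-1}^T(\bar\Sigma+\eta_{j-1}I)P_{j-1}\preceq2I$. Then $\frac12d^{-j}I\preceq C_j\preceq2I$ and $\|\tilde C_j-C_j\|\le2d^{-j-1}$, so the same bounds hold at $j$.

Entries of $L_j^{-1}$ are ratios of minors and square roots of minors. A minor can be computed modulo small primes from Chistov's identity [17],
$$\det(I-tC)^{-1}=\prod_i\sum_{l\ge0}(C_{[i]}^{\,l})_{ii}t^l,$$
where $C_{[i]}$ is the leading $i\times i$ block. With Chinese remaindering, this takes $d^{O(1)}$ entry reads and $O_\alpha(d\log d)$ bits. The cost of an entry therefore satisfies $c_j\le d^{O(1)}(c_{j-1}+d^{2j+14})$, so $c_j=d^{O(j)}$.

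Take $j=O(\sqrt\alpha)$ with $\eta_j\le d^{-\alpha-3}$. Since $\bar\Sigma$ is singular, some column $y=(u,t)$ of $P_j$ has $\|y\|^2\ge d^{\alpha+1}$. Also $\|u+tx^*\|_\Sigma^2\le4$. Hence $\|u+tx^*\|\le2\|y\|/\sqrt d$ and $|t|\ge\|y\|/2$. Output $-u/t$. ∎

## 3. Preliminaries

### 3.1. Definitions

The induction uses a stronger oracle than sampling. A *call* $v$ to a possibly singular covariance $\Sigma$ returns a fresh draw from $N(\Sigma v,\Sigma)$. The call $v=0$ returns an ordinary sample.

An *$(S,m,N,\tau)$-program* has at most $e^S$ states, which include the time, and a fixed initial state. It runs for at most $N$ steps. In each step it makes at most $m$ adaptive calls, using unlimited memory and private coins, and then moves to a new state. A run is *legal* if every call has $\|v\|_\Sigma\le\tau$.

A program *follows* another with error $\epsilon$ if their runs can be coupled so that, except with probability $\epsilon$, whenever the second is legal the first is legal and has the same output. Errors add along a chain of programs.

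Suppose that $\Sigma=H+J\Sigma'J^T$, with $H\succeq0$ and $J$ known. Then
$$N(\Sigma v,\Sigma)=N(Hv,H)+J\,N(\Sigma'J^Tv,\Sigma'),\qquad\|J^Tv\|_{\Sigma'}\le\|v\|_\Sigma,\tag{2}$$
with independent summands. So one call to $\Sigma'$ emulates one call to $\Sigma$.

### 3.2. Assumptions

Fix an integer $k\ge20$. Implicit constants may depend on $k$, except in exponents written $O(1)$, $O(k)$ or $O(k^2)$. Set
$$n=2000k,\quad\lambda=\lceil d^{1/n}\rceil,\quad\beta=d^{-12},\quad\gamma=d^{-5k},\quad\gamma'=\gamma\beta^{n+2},\quad r=\lceil d^{0.2}\rceil,\quad s=d^{1.175}.$$
The following conventions will hold at every stage of the induction.

**Assumption 1.** The dimensions $D,\ell$ lie in $[d^{0.998},d]$, and all covariances have norm at most $d^6$.

**Assumption 2.** Programs have $d^{7/6}\le S\le d^{7/6+o(1)}$, $d^{0.179}\le m\le d^{0.18}$, $N\le d^{k/40}$ and $d^{2k}\le\tau\le d^{3k}$.

Put $q=2rm$ and $\mu=s/\ell\le d^{0.177}$. Then
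$$\mu q^2+\mu^2q\le d^{0.96}.\tag{3}$$

We use two ways of masking a Gaussian vector $y\in\mathbb R^D$. Their matrices are drawn once, and the standard vectors $g,z_i$ are drawn afresh for each example.

* The *outer mask* of width $\ell$ gives $Wg+\gamma(0,y)\in\mathbb R^{\ell+D}$. Here $W=G_1^{-1}G_2$, where $G_1$ is standard and square, and $G_2$ is standard with $\ell$ columns.
* The *inner mask* has $\ell=\lambda^2D$ and gives $\big(z_0,\dots,z_n,\ \sum_{i=0}^n\beta^iB_iz_i+\gamma'y\big)$. Here each $B_i$ is standard of size $D\times2\ell$.

A *level* is an inner mask followed by an outer mask with the same $\ell$.

For the hard instance, let $D_0=\lceil d^{0.998}\rceil$ and draw $x_\circ\sim N(0,0.8I_{D_0}/D_0)$ once. Start from $(z,\langle z,x_\circ\rangle)$ with $z$ standard. Apply one outer mask of width $D_0$, and then $k$ levels. The last coordinate is the label and the others are the features. The dimension is $O(\lambda^{2k}D_0)\le d$.

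With probability $1-o(1)$, every $\|B_i\|\le3\sqrt\ell$, every $\|W\|\le d^2$, and the top square block of each $W$ has inverse of norm at most $d^2$. We charge the failure of these bounds once to the final error.

**Lemma 3.1.** *After a fixed rescaling of coordinates and padding, the hard instance has the form (1) with $\alpha=O(k^2)$, with probability $1-o(1)$. One block of $x^*$ equals $x_\circ$.*

*Proof.* The features are a block triangular matrix times a standard vector. Each level multiplies the norm of its inverse by at most $d^{O(k)}$. The label is an exact linear function of the features. By triangularity its last block of coefficients is $x_\circ$, and the other coefficients have norm $d^{O(k^2)}$.

Multiply the other features by a fixed $d^{O(k^2)}$, so that their coefficients have norm at most $0.1$. Pad with independent features of coefficient zero. Finally, scale the whole example so that $\Sigma\preceq I$. ∎

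**Lemma 3.2.** *(a) Let $\dim V\le p$, where $p\ge d^{0.1}$. Except with probability $e^{-\Omega(p)}$, $100p$ samples identify $V\cap\ker\Sigma$ and a basis of a complement in $V$ whose $\Sigma$-Gram matrix lies between $I$ and $4I$.*

*(b) Let $R$ have $q$ independent $N(0,\Sigma)$ columns. Suppose that a procedure reads $\Pi_VR$, chooses $U$, and reads $R\Pi_U$, with $\dim V,\dim U=O(m)$. It can be emulated by $O(m)$ calls of $\Sigma$-norm at most $2d^{2k}$, with error $O(d^{2-2k})$.*

*Proof.* For (a), the empirical covariance on $V$ is within a factor two of $\Sigma$.

For (b), let $\hat V$ be the basis from (a). Calls to $d^{2k}$ times its columns give $M=\Sigma\hat V+d^{-2k}\Sigma^{1/2}G$, with $G$ standard. Put $C=\hat V^TM$ and $\Gamma=MC^{-1}$. Let $y$ have independent $N(0,(C+C^T)/2)$ columns, and set
$$\tilde R=\Gamma y+(I-\Gamma\hat V^T)R_0,$$
where $R_0$ is an independent copy of $R$.

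If $G=0$, then $\tilde R$ has the law of $R$. If $\|G\|\le d$, its columns have covariance $\Sigma^{1/2}(I+\Delta)\Sigma^{1/2}$ with $\|\Delta\|=O(d^{1-2k})$. This gives the TV bound. Since $\hat V^T\tilde R=y$, the first read is known and $U$ is independent of $R_0$. The second read then needs only $\dim U$ samples. ∎

## 4. Complexity Analysis

We first show that few calls can be nearly orthogonal to an outer mask.

**Lemma 4.1.** *Let $H=WW^T$. A procedure receives $q\le\ell/8$ samples from $N(0,H)$ and makes $q$ adaptive exact queries $v\mapsto Hv$. For a basis $V$ of the span of its queries, put*
$$\Delta(V)=\frac{\det V^T(I+H)V}{\det V^THV}.$$
*Then $E\,\Delta(V)^{\ell/8}\le e^{3q^2/2}$. Moreover, $\Delta$ increases with the subspace.*

*Proof.* Monotonicity holds because each Schur complement of $I+H$ dominates that of $H$. We may therefore assume that the queries are linearly independent.

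Write $\Psi\sim IW(\nu,\Omega)$ if $\Psi^{-1}$ is Wishart with $\nu$ degrees of freedom and scale $\Omega^{-1}$. In ambient dimension $D'$, the columns of $W$ are independent $N(0,\Psi)$ given $\Psi\sim IW(D',I)$.

By rotation invariance, the samples can be generated from the first $q$ columns $W_0$. Reveal these. Then $\Psi\sim IW(D'+q,\Omega)$ with $\Omega=I+W_0W_0^T$. Given $\Psi$, the matrix $H'=H-W_0W_0^T$ is Wishart with $\ell-q$ degrees of freedom. Also
$$\Delta(V)\le\det V^T(\Omega+H')V\big/\det V^TH'V .$$

Consider one query, with current dimension $D'$, parameters $(\nu,\Omega)$, and $\ell'$ degrees of freedom in $H'$. By a linear change of variables, take $\Omega=I$ and $v=e_1$. Let $h=H'_{11}$ and $b=H'_{21}/h$. Let $H''$ and $\Psi'$ be the Schur complements of the first entry in $H'$ and $\Psi$. The Wishart block decomposition [18, Theorem 3.2.10], applied to $\Psi^{-1}$ and $H'$, gives the following.

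* $h\sim\chi^2_{\ell'}/\chi^2_{\nu-D'+1}$, independently of $\Psi'\sim IW(\nu,I)$.
* Given $(h,\Psi')$, we have $b\sim N(0,(1+1/h)\Psi')$.
* Given $(h,b,\Psi')$, the matrix $H''$ is Wishart with $\ell'-1$ degrees of freedom and scale $\Psi'$.

Thus the posterior of $\Psi'$ is $IW(\nu+1,\Omega')$, with $\Omega'=I+\frac h{1+h}bb^T$. The Schur complement of $I+H'$ is exactly $\Omega'+H''$. So the same situation recurs in dimension $D'-1$, and the determinant ratio gains the factor $1+1/h$.

Whatever the queries, the ratio is therefore distributed as $\prod_{j<q}\xi_j^{-1}$, with independent $\xi_j\sim\mathrm{Beta}(a_j,b_j)$. Here $a_j=(\ell-q-j)/2\ge3\ell/8$ and $b_j=(q+1+2j)/2\le3q/2$. With $t=\ell/8$, the bound $(\log\Gamma)''(x)\le2/x$ for $x\ge1$ gives
$$\log E\xi_j^{-t}\le2b_jt/(a_j-t)\le b_j.\qquad∎$$

**Lemma 4.2 (Merging steps).** *Let $\Sigma$ arise from $\Sigma'$ by an outer mask, in ambient dimension $O(\ell)$. Put $p=\lceil9S/\ell\rceil\le d^{0.17}$. Every $(S,m,N,\tau)$-program for $\Sigma$ is followed, with error $o(1)$ on average over $W$, by a program for $\Sigma'$ that depends on $W$ but not on $\Sigma'$. It has $e^{O(S\log d)}$ states, call bound $d\tau$, and at most $\max(r,Nd^{-1/40})$ steps. Each step has three parts:*

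1. *It makes at most $101p$ preliminary calls.*
2. *It draws a matrix $A$ of $q$ ordinary samples and keeps only $w=w(A)$ and $A\Pi_{U_w}$. Here $w$ takes at most $e^s$ values, and $U_w$ is one of $r$ subspaces of dimension at most $2m$. The function and the subspaces are determined before $A$ is drawn.*
3. *It makes at most $m$ further calls.*

*If $N\le r$, the program is also followed with error $o(1)$ by a procedure that uses only $rm$ ordinary samples from $\Sigma'$.*

*Proof.* Divide the steps into rounds of length $r$. Maintain a subspace $E$, reset to zero at the start of each round. A call is *new* if $\mathrm{dist}(v,E)>9\tau$.

After a step containing a new call, rescale its first new call $v$ so that $\mathrm{dist}(v,E)=9$. Round $\Pi_E^\perp v$ to $d^{-3}\mathbb Z^{\ell+D}$, store it, and adjoin it to $E$. Each stored vector costs $O(\ell\log d)$ bits.

*Few updates occur.* On a legal run, the rescaled call has $\|v\|_H\le1$. Adding the rounding error gives a vector of the enlarged $E$ with $H$-norm at most $2$ and distance at least $8$ from the old $E$. By Hadamard's inequality, $j$ updates imply $\Delta(E)\ge16^j$.

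Fix $\Sigma'$ and the state at the start of a round. By (2), each call can be emulated with one product $Hv$ and one sample from $N(0,H)$. Also query the stored vectors. Lemma 4.1 then bounds the probability of $p$ updates on a legal run by $e^{3q^2/2}16^{-p\ell/8}\le e^{-2S}$. We sum this over all $e^S$ starting states, which accounts for everything learned about $W$ in earlier rounds. Hence we may abort at the $p$-th update, at total cost $o(1)$.

*Other calls can be projected.* In each step, for calls before the first new one, replace $J^Tv$ in (2) by $J^T\Pi_Ev$. Each replacement costs at most $9\gamma\tau d^3$ in TV, so the total is $o(1)$. The replaced calls lie in $J^TE$ and have $\Sigma'$-norm at most $2\tau$.

If $N\le r$, there is one round and its starting state is fixed. Even one update then has probability at most $e^{3q^2/2}16^{-\ell/8}=o(1)$. All calls become ordinary samples, which proves the last assertion.

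*Steps can be merged.* A merged step runs through the next step containing a new call, or to the end of the round. There are at most $p\lceil N/r\rceil\le\max(r,Nd^{-1/40})$ merged steps.

To perform one, first draw all coins, including the Gaussian vectors used for $N(Hv,H)$. Apply Lemma 3.2(a) to $J^TE$, obtaining $e_1,\dots,e_{p'}$. Put $\sigma=3\tau\sqrt m$. Give old step $t$ a matrix $A_t$ containing answers to the calls $\sigma e_1,\dots,\sigma e_{p'}$ and $m$ ordinary samples.

A projected call equals $\sum_iy_ie_i$ modulo $\ker\Sigma'$, with $\|y\|\le2\tau$. Answer it by $A_tu$, where $u=(y/\sigma,u')$ is a unit vector orthogonal to those used earlier in the step. Such vectors can be chosen online by Cholesky factorization, because the Gram matrix of the vectors $y/\sigma$ has norm at most $4/9$. These answers have exactly the required joint law.

An orthogonal change of variables in $t$ turns $r$ answers to $\sigma e_i$ into one answer to $\sqrt r\sigma e_i$ and $r-1$ ordinary samples. So $p'$ preliminary calls and a matrix $A$ of $q$ samples generate all the $A_t$. Each $A_t$ uses $A$ only through a fixed subspace of dimension at most $p+m\le2m$.

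Let $w(A)$ be the index and starting state of the last old step in the merged step. Let $U_w$ be that step's subspace. Replay this step up to its first new call, and answer its remaining calls directly by (2). ∎

It remains to reduce the $q$ samples to $O(m)$ calls. We use Fourier analysis in the masked coordinates. Low frequencies really can be learned, and there are too many for a single union bound. The $n$ scales of the inner mask let us thin them out gradually.

Let $K_i=\lambda^{n-i}$, so that $K_1\ge q$ and $K_n=1$. For a matrix $\Xi$ with singular values $\sigma_j$, define
$$\Lambda_i(\Xi)=\sum_j\big\lfloor\log\max(1,\beta^i\sigma_j)\big\rfloor .$$

**Lemma 4.3 (Frequency partition).** *Let $\ell=\lambda^2D$, and consider all matrices of a given size at most $D\times q$. There is a locally finite decomposition $1=\hat\theta+\sum_g\hat g$ with the following properties.*

* *$\|\theta\|_1\le2$, and $\hat\theta$ is supported within $\beta^{-n-1}$ of zero.*
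* *Each piece $g$ has an index $i\in\{1,\dots,n\}$, an integer weight $K$, and a center $\Xi$ with $\Lambda_i(\Xi)\ge K$. The support of $\hat g$ is within $d^5\beta^{1-i}$ of $\Xi$.*
* *If $i=1$, then $K\ge K_1$. If $i\ge2$, then $K=K_i$ and $\mathrm{rank}\,\Xi\le\lambda K$.*
* *Uniformly in $K$, there are $e^{o(K\ell)}$ pieces of weight $K$, each with $\|g\|_1\le e^{o(K\ell)}$.*

*Proof.* Let $L\le d^{1.4}$ be the dimension of the space. By the norm of a multiplier we mean $\|\cdot\|_1$ of its kernel. This norm is submultiplicative. We use two kinds of multiplier.

A *hat* is $\max(0,1-|t|)$ composed with an affine functional. It has norm one. A *bump* of radius $\rho$ is the convolution of the indicators of balls of radii $(L+1)\rho$ and $L\rho$, divided by the smaller volume. It equals one within radius $\rho$ and vanishes beyond $(2L+1)\rho$. By Cauchy–Schwarz its norm is at most $(1+1/L)^{L/2}<2$.

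*Covering.* For $K\ge1$, the set $\{\Lambda_i\le K\}$ is covered by $e^{O(KD\log d)}$ balls of radius $d\beta^{-i}$ whose centers have rank at most $K$. To see this, take the singular value decomposition of $\beta^i\Xi$. Keep the terms $\sigma vu^T$ with $a=\lfloor\log\sigma\rfloor\ge1$. Round $\sigma v$ to mesh $1/d$ and $u$ to mesh $e^{-a}/d$. Each term has $e^{O(aD\log d)}$ possibilities, and the total error is at most $d$.

*Index one.* Partition unity by products of hats centered at integer matrices $\Xi$. Those with $\Lambda_1(\Xi)\ge K_1$ are discarded and given weight $\Lambda_1(\Xi)$. There are at most $e^{O(KD\log d)}(3d/\beta)^L=e^{o(K\ell)}$ of weight $K$. Let $\Psi_1$ be the sum of the others.

*Index $i\ge2$.* Inductively, $\Psi_{i-1}$ is supported within $\beta^{1-i}$ of $\{\Lambda_{i-1}<K_{i-1}\}$. Cover its support by $M=e^{O(K_{i-1}D\log d)}$ balls of radius $\rho=2d\beta^{1-i}$, with centers of rank at most $K_{i-1}$.

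There are $L'=\lceil\log_2M\rceil$ unit vectors such that any two centers more than $16\sqrt L\rho$ apart differ by more than $4\rho$ along one of them. Indeed, a random unit vector fails for a given pair with probability at most $1/4$.

Partition unity by products of hats of mesh $\rho$ along these $L'$ directions. At most $M4^{L'}\le4M^3$ products meet the covering. For each, pick a center $\Xi$ whose ball it meets. On the covering, the product vanishes beyond distance $17\sqrt L\rho$ from $\Xi$. Multiply it by the bump of that radius centered at $\Xi$.

The sum $\Phi_i$ of these multipliers equals one on the support of $\Psi_{i-1}$, and it has norm at most $8M^3$. Discard those with $\Lambda_i(\Xi)\ge K_i$, and let $\Psi_i$ be the sum of the rest.

*Assembly.* We have $1-\Psi_i=(\Phi_i-\Psi_i)+(1-\Phi_i)(1-\Psi_{i-1})$. Let $\hat\theta$ be the bump of radius $d\beta^{-n}$, which equals one on the support of $\Psi_n$. Then $1-\hat\theta$ is the sum of all discarded multipliers, where those of index $i$ are multiplied by $(1-\hat\theta)\prod_{j>i}(1-\Phi_j)$. The stated bounds follow from $K_{i-1}D\log d=K_i\ell\log d/\lambda$. ∎

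The next lemma lets us treat $B_0Z_0$ as independent noise. Throughout, $O$ is an independent $D\times q$ matrix with independent $N(0,\ell)$ entries.

**Lemma 4.4.** *Let $B$ and $Z$ be standard of sizes $D\times\ell$ and $\ell\times q$, with $D\le\ell$. Suppose that $0\le\Phi\le1$ and $E\Phi(Z,O)\le e^{-c\ell}$ for a constant $c>0$. Then*
$$\Pr_B\big[\|B\|\le3\sqrt\ell\ \text{ and }\ E_Z\Phi(Z,BZ)>d^{-2k}\big]\le e^{-2s}.$$

*Proof.* Draw independent copies $Z^1,\dots,Z^t$, with $t=\lceil10\mu/c\rceil$. Let $\Pi_j$ project onto the columns of the copies before $Z^j$. Call $Z^j$ *regular* if
$$\|\Pi_jZ^j\|_F^2\le2tq^2,\quad\|Z^{jT}(I-\Pi_j)Z^j-\ell I\|\le10\sqrt{q\ell},\quad E_O\Phi(Z^j,O)\le e^{-c\ell/2}.$$
By Gaussian concentration, (3) and Markov's inequality, this fails with conditional probability less than $d^{-2k}/2$. So for every $B$ in the stated event,
$$E\prod_j\Phi(Z^j,BZ^j)\mathbf 1[Z^j\text{ regular}]\ge(d^{-2k}/2)^t.$$

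Now fix a regular sequence and condition on $B\Pi_j$, with $\|B\Pi_j\|\le3\sqrt\ell$. Then $BZ^j$ is Gaussian, and its mean has squared norm at most $18tq^2\ell$. Its rows have covariance $\ell(I+\Delta)$, with $\|\Delta\|_F^2\le100q^2/\ell$. Its density relative to $O$ therefore has second moment $e^{O(tq^2)}=e^{o(\ell)}$.

By Cauchy–Schwarz, each factor has conditional mean at most $e^{-c\ell/4+o(\ell)}$. Comparing the two estimates bounds the probability by $e^{-tc\ell/5}\le e^{-2s}$. ∎

**Theorem 4.5 (Compression of exact samples).** *Let $\ell=\lambda^2D$. For $0\le i\le n$, let $B_i$ and $Z_i$ be standard of sizes $D\times\ell$ and $\ell\times q$. Put*
$$Y=\sum_{i=0}^n\beta^iB_iZ_i+x.$$
*Let $w=w(Z_0,\dots,Z_n,Y)$ take at most $e^s$ values, and let $U_w$ be one of $r$ subspaces of dimension at most $2m$.*

*There is a randomized procedure, depending on $B$ but not on $x$, that reads $\Pi_Vx$, chooses $U$, and reads $x\Pi_U$, with $\dim V\le m$ and $\dim U\le3m$. For each fixed $x$ with $\|x\|_F\le d^4\gamma'$, the following holds except with probability $2e^{-2s}$ over $B$. If all $\|B_i\|\le3\sqrt\ell$, then its output is within TV distance $d^{-k}$ of*
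$$(w,\ Z_0\Pi_{U_w},\dots,Z_n\Pi_{U_w},\ Y\Pi_{U_w}).$$

*Proof.* Write $Z=(Z_1,\dots,Z_n)$, $X=\sum_{i\ge1}\beta^iB_iZ_i$ and $Y=o+X$. The true offset is $o=B_0Z_0+x$. Until Step 5, we regard $o$ as a parameter and average over $o=O$. In Steps 1–3, the subspace $V$ is fixed.

**Step 1: choosing $U$.** Fix $Z_0$, $\Pi_Vo$ and all $\Pi_VB_i$ with $i\ge1$. Then $w$ is a function of $Z$ and $Y'=\Pi_V^\perp Y$. Holding $Y'$ fixed, define
$$F_i^w(U)=\Pr\big[w(Z,Y')=w\ \big|\ Z_{<i},\,Z\Pi_U\big].$$

Fix an $e^{-20\mu}d^{-2}$-net of the unit sphere of $\mathbb R^q$, of size $e^{O(\mu q)}$. Let $\mathcal U$ consist of the subspaces spanned by one of the $r$ given subspaces and at most $60n\mu$ net points. By (3), $|\mathcal U|=e^{o(\ell)}$.

Call $Z$ *typical* if all $\|Z_i\|\le d$ and, for $w=w(Z,Y')$, all $i$, and all $U\subset U'$ in $\mathcal U$,
$$F_i^w(U)\ge e^{-2s},\qquad F_i^w(U')\ge e^{-\ell/(20n)}F_i^w(U).$$
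For fixed $i,U,U'$, conditioning and summing over $w$ shows that these fail with probabilities at most $e^{-s}$ and $e^{-\ell/(20n)}$. Thus $Z$ is atypical with probability at most $e^{-\ell/(21n)}$. In that case set $U=\bot$.

For typical $Z$, start from $U=U_w$ and repeat the following, with a fixed tie-breaking rule. If for some $i$ with $K_i\le20\mu$, adjoining at most $K_i$ net points multiplies $F_i^w$ by more than $e^{K_i\ell/10}$, adjoin them.

The sum $\sum_i\log F_i^w(U)$ lies in $[-2ns,0]$. By typicality, each such move raises it by at least $K_i\ell/20$. Hence at most $40n\mu$ points are adjoined, and $\dim U\le3m$.

Let $\phi_{w,U}(Z,Y')$ be the indicator of the outcome $(w,U)$. The stopping rule gives
$$E[\phi_{w,U}\mid Z_{<i},Z\Pi_{U'}]\le e^{K\ell/10}F_i^w(U)\tag{4}$$
when $K=K_i\le20\mu$ and $U'$ adjoins at most $K$ net points to $U$. When $K>20\mu$, (4) holds for every $U'\supset U$, because $\phi_{w,U}\le e^{2s}F_i^w(U)$.

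**Step 2: one frequency.** Consider a piece from Lemma 4.3 for the matrices with columns in $V^\perp$ and rows in $U^\perp$. Let it have index $i$, weight $K$ and center $\Xi$. Let $\psi(Z)$ be independent of $\Pi_V^\perp B_i$, with $|\psi|\le1$ on the support of $\phi=\phi_{w,U}$. We claim that
$$E_{\Pi_V^\perp B_i}\Big|E\big[\phi\,\psi\,e^{\mathrm i\beta^i\langle\Xi,B_iZ_i\rangle}\ \big|\ Z_{<i},Z\Pi_U\big]\Big|\le2e^{-K\ell/5}F_i^w(U).\tag{5}$$

The second moment of the inner expectation is at most
$$E\,\phi(Z)\phi(Z')\exp\big(-\tfrac12\beta^{2i}\|(Z_i-Z_i')\Xi^T\|_F^2\big),$$
where $Z,Z'$ are conditionally independent. Choose right singular vectors $u_j$ of $\Xi$ and integers $a_j\ge1$ with $\sum a_j=K$ and $e^{a_j}\le\beta^i\sigma_j$. Let $\bar u_j$ be the nearest net point if $K\le20\mu$, and $u_j$ otherwise. On the support of $\phi(Z)\phi(Z')$, the exponential is at most
$$2\exp\Big(-\tfrac14\sum_je^{2a_j}\|(Z_i-Z_i')\bar u_j\|^2\Big).$$

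Apply (4) with $U'=U+\mathrm{span}(\bar u_j)$. The vectors $\Pi_U^\perp\bar u_j$ have Gram matrix at least $I/2$. So the Gaussian mean of the last exponential is at most
$$\prod_j(1+e^{2a_j}/4)^{-\ell/2}\le e^{-K\ell/2}.$$
Finally, $E\phi(Z')\le F_i^w(U)$. This proves (5).

The same calculation applies to $\sum_w\phi_{w,U}\le1$, conditioned only on $Z_{<i}$ and with no restriction on the rows of $\Xi$. In that case $F_i^w(U)$ is replaced by one.

**Step 3: one piece.** Given $Z_0$, let $h_U(o)$ be the joint law of $(w,Z\Pi_U)$ on the event that Step 1 selects $U$, when $Y=o+X$. Let $\bar h_U(o)$ be its mass. We use the total mass norm for measures. We convolve $h_U$ in the directions $\Pi_V^\perp o\,\Pi_U^\perp$, and $\bar h_U$ in all directions $\Pi_V^\perp o$.

For each piece $g$ we construct a random variable $\mathcal E\ge0$ with three properties.

* $E_{Z_0,O}\|(h_U*g)(O)\|\le\mathcal E$ whenever all $\|B_j\|\le3\sqrt\ell$.
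* $\mathcal E$ depends on $B_i$ only through $\Pi_{V+\mathrm{col}\,\Xi}B_i$.
* $E[\mathcal E\mid (B_j)_{j\ne i},\Pi_VB_i]\le e^{O(q)}\|g\|_1e^{-K\ell/5}$.

Use superscripts $U$ and $\perp$ for the blocks $\Pi_V^\perp(\cdot)\Pi_U$ and $\Pi_V^\perp(\cdot)\Pi_U^\perp$. The density of $h_U*g$ at $(w,Z\Pi_U)$ is
$$\int E\big[\phi_{w,U}(Z,o^U+X^U+y)\;g(o^\perp-y+X^\perp)\ \big|\ Z\Pi_U\big]\,dy .$$
Change variables from $o^U$ to $o^U+X^U$. On the support of $\phi_{w,U}$ we have $\|X\|_F\le1$. The shifted Gaussian density is thus at most $e^{O(q)}$ times the centered one of variance $\ell(1+1/(Dq))$. This removes the dependence on $X^U$.

Next condition on $Z_{<i}$, and split $X=X_{<i}+X_{\ge i}$ by blocks. Write $g(\xi)=e^{\mathrm i\langle\Xi,\xi\rangle}g_0(\xi)$, and expand $g_0$ in its Taylor series in $X_{\ge i}^\perp$. Bernstein's inequality for band-limited functions gives
$$\|\partial^\nu g_0\|_1\le(d^5\beta^{1-i})^{|\nu|}\|g\|_1 .$$

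Each entry of $X_{\ge i}^\perp$ is a sum of at most $n\ell$ terms. Each term is a $B$-dependent coefficient of size at most $\beta^id^2$, times a function of $Z$ bounded by one on the support. Expand all monomials, apply the triangle inequality, and replace these coefficients by their bound. Call the result $\mathcal E$.

Apart from $\Pi_VB_i$, the matrix $B_i$ now enters only through the phase in (5). The phases of later blocks are part of $\psi$. Apply (5) and $\sum_wF_i^w(U)=1$. The Taylor series contributes at most
$$\exp(Dq\cdot d^5\beta^{1-i}\cdot n\ell\,\beta^id^2)\le3.$$
This proves the three properties. The construction for $\bar h_U$ is the same, without the block $o^U$.

The same change of variables, applied to all of $Y'$, gives $E\bar h_\bot(O)\le e^{-\ell/(21n)+O(q)}$.

**Step 4: choosing $V$.** A *term* consists of some $U\in\mathcal U$, one of $h_U,\bar h_U$, and a piece of index $i\ge2$. It has weight $K_i$.

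For each $h_U$ or $\bar h_U$, we combine all pieces of index one into one term of weight $K_1$. Its $\mathcal E$ is the mean norm of their combined contribution, set to zero if the norm bounds on $B_1,\dots,B_n$ fail. Its column space is all of $\mathbb R^D$. To sum these infinitely many pieces, first convolve with a Fejér kernel. This leaves finitely many pieces and does not increase their norms. Then use Fatou's lemma.

There are $e^{o(K\ell)}$ terms of weight $K$, each with conditional mean at most $e^{-K\ell/6}$. Call a term *heavy* if $\mathcal E>e^{-K\ell/15}$. This has conditional probability at most $e^{-K\ell/10}$.

Start from $V=0$. While a heavy term exists, adjoin its column space to $V$. Consider a fixed sequence of terms of total weight $\mathcal W$. Some index $i$ carries weight at least $\mathcal W/n$. Given $(B_j)_{j\ne i}$, the heaviness events of index $i$ are adapted to the increasing projections $\Pi_VB_i$. The sequence therefore occurs with probability at most $e^{-\mathcal W\ell/(10n)}$.

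For every $V$, the sum of $e^{-K\ell/(20n)}$ over all terms is at most $1/2$. Summing over sequences, the total weight reaches $40n\mu$ with probability at most $e^{-2s}$.

Otherwise no term of index one is used, since $K_1>40n\mu$. The process then stops with $\dim V\le40n\lambda\mu\le m$ and no heavy term. Write $h_U^\circ$ and $\bar h_U^\circ$ for the convolutions with the respective kernels $\theta$, and put
$$\varepsilon(o)=\bar h_\bot(o)+\sum_{U\in\mathcal U}\big(\|h_U(o)-h_U^\circ(o)\|+|\bar h_U(o)-\bar h_U^\circ(o)|\big).$$
We have shown that $E\varepsilon(O)\le e^{-\ell/(22n)}$. Since $\varepsilon\le e^{o(\ell)}$, Cauchy–Schwarz gives
$$E\varepsilon(O+\xi)\le e^{-\ell/(50n)}\qquad\text{for each fixed }\|\xi\|_F\le1.\tag{6}$$
The subspace $V$ depends on neither $B_0$ nor $x$.

**Step 5: the procedure.** Draw $Z_0$ and read $\Pi_Vx$. With $o=B_0Z_0+x$, define
$$o_0=o-\Pi_V^\perp x,\qquad o_U=o-\Pi_V^\perp x\,\Pi_U^\perp.$$
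Draw $U$ with probability $\bar h_U(o_0)$. Read $x\Pi_U$, which determines $o_U$. Draw $(w,Z\Pi_U)$ from the normalization of $h_U(o_U)$. These data determine the required output. If a draw is undefined, output anything. Given $Z_0$, the error is at most
$$\bar h_\bot(o)+\sum_U|\bar h_U(o)-\bar h_U(o_0)|+2\sum_U\|h_U(o)-h_U(o_U)\|.\tag{7}$$

Put $\zeta=d^4\gamma$ and $\xi_U=(o-o_U)/\zeta$, so that $\|\xi_U\|_F\le\beta^{n+2}$. Define
$$\Phi=\min\Big\{1,\ \varepsilon(o)+\varepsilon(o_0)+\sum_U\Big(\varepsilon(o_U)+\int_0^1\varepsilon(o-t\xi_U)\,dt\Big)\Big\},$$
viewed as a function of $(Z_0,B_0Z_0)$. By (6) and Lemma 4.4, $E_{Z_0}\Phi\le d^{-2k}$ except with probability $e^{-2s}$.

The $\ell_1$-valued function $(\bar h_U^\circ)_U$ is bounded by $2$ and has bandwidth $\beta^{-n-1}$. By Bernstein's inequality, the first two terms of (7) total $O(\zeta+\Phi)$. Its Taylor series also gives
$$\sum_U\sup_{0\le t\le1}|\bar h_U^\circ(o-t\xi_U)|\le2e^{Dq\beta}\le3.\tag{8}$$

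For the last term of (7), we need a bound relative to the mass of each $U$. Let $G_U(t)=h_U^\circ(o-t\xi_U)$. By Bernstein's inequality, $G_U$ is within $e^{-\ell}$ on $[0,1]$ of its Taylor polynomial of degree $\ell$.

Every polynomial $Q$ of degree $\ell$ satisfies $\sup_{[0,1]}\|Q'\|\le O(\ell^4)\int_0^1\|Q\|$. For scalars this follows from the Markov and Nikolskii inequalities, and it extends to normed spaces by duality. Hence
$$\|G_U(\zeta)-G_U(0)\|\le O(\zeta\ell^4)\int_0^1\|G_U(t)\|\,dt+3e^{-\ell}.$$
Also $\|G_U(t)\|\le|\bar h_U^\circ(o-t\xi_U)|+\varepsilon(o-t\xi_U)$. Sum over $U$ and use (8). The error given $Z_0$ is $O(\Phi+\zeta\ell^4)$, whose mean is less than $d^{-k}$. ∎

**Lemma 4.6 (Removing a level).** *Let $\Sigma$ arise from $\Sigma'$ by one level. Every $(S,m,N,\tau)$-program for $\Sigma$ is followed, with error $o(1)$ on average over the masks, by an*
$$\big(O(S\log d),\ O(m),\ \max(r,Nd^{-1/40}),\ d\tau\big)\text{-program}$$
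*for $\Sigma'$. The new program depends on the masks but not on $\Sigma'$.*

*Proof.* Apply Lemma 4.2 and fix $W$. Parts 1 and 3 of each step pass through the inner mask by (2).

For part 2, choose $\ell$-dimensional subspaces $F_i\subset\mathbb R^{2\ell}$ containing the $z_i$-components of the preliminary answers. Draw the $F_i$-components of the $q$ samples. Absorb these components and their images under $B_i$ into the function $w$. What remains has the form of Theorem 4.5, with the restrictions of $B_i$ to $F_i^\perp$ and with $x=\gamma'R$. Here $R$ has independent $N(0,\Sigma')$ columns. Run the procedure of that theorem through Lemma 3.2(b). This takes $O(m)$ calls.

The state and the preliminary answers depend on $B$, so we must check the exceptional event. Each preliminary answer is the image under the mask of a latent vector $(z_0,\dots,z_n,g)$, where $y=\Sigma'^{1/2}g$. For a legal call, this vector is Gaussian with identity covariance and mean of norm at most $d\tau$. Its density is at most one. Except with probability $e^{-d}$, it lies in the centered cube of side $4d\tau$.

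Apart from this tail event, the joint law of the latent vectors given $B$ and the state is dominated by $(4d\tau)^{101pd}\le e^{s/2}$ times a uniform law independent of $B$. Under that uniform law, for a fixed state, the restrictions of $B_i$ to $F_i^\perp$ are standard and independent of the function $w$ and of $R$. So Theorem 4.5 applies. The condition $\|R\|_F\le d^4$ fails with negligible probability.

Multiply $2e^{-2s}$ by $e^{s/2}$ and sum over the at most $e^{s/2}$ states. The exceptional event has probability at most $2e^{-s}$ per step. All other errors are $O(d^{-k})$ per step, so the total is $o(1)$. ∎

**Theorem 4.7 (Main theorem).** *There is an absolute constant $c>0$ with the following property. For every fixed $\alpha\ge1$ there is a distribution on instances of (1) on which every learner with at most $d^{7/6}$ bits of memory and at most $d^{c\sqrt\alpha}$ examples satisfies*
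$$\Pr\big[\|\hat x-x^*\|\le\tfrac12\big]=o(1).$$
*Consequently, for memory between $C_\alpha d\log d$ and $d^{7/6}$ bits, the sample complexity of (1) at error $1/2$ is $d^{\Theta(\sqrt\alpha)}$.*

*Proof.* Suppose first that $\alpha$ exceeds a large absolute constant. Choose $k=\Theta(\sqrt\alpha)$, with $k\ge20$, so that Lemma 3.1 gives an instance of (1). Choose $c$ so that $c\sqrt\alpha\le k/40$.

The learner, preceded by the fixed rescaling and padding, is a $(d^{7/6},\lceil d^{0.179}\rceil,d^{k/40},d^{2k})$-program. All its calls are zero, so it is always legal. Apply Lemma 4.6 to the $k$ levels in turn. Assumptions 1 and 2 persist, and the resulting program has at most $r$ steps.

The last assertion of Lemma 4.2 removes the remaining outer mask. Up to error $o(1)$, the learner's output is therefore generated from the masks and $rm=o(D_0)$ samples $(z,\langle z,x_\circ\rangle)$.

Given these data, the component of $x_\circ$ orthogonal to the sampled vectors is still Gaussian, with total variance $0.8-o(1)$. Any estimate thus has error greater than $1/2$ with probability $1-o(1)$. Since $x_\circ$ is a block of $x^*$, conditioning on the event of Lemma 3.1 proves the claim.

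For bounded $\alpha$, decrease $c$ so that $d^{c\sqrt\alpha}\le\sqrt d$. The last argument then applies directly with $\Sigma=I$. The upper bound is Theorem 2.1. ∎

**Corollary 4.7.1.** *Consider an epoch-based method on fresh examples that starts at zero and has at most $d^{7/6}$ bits of total memory. Suppose that on every instance of (1) it contracts $E[f-f^*]$ by a constant factor less than one per epoch. Then an epoch needs $d^{\Omega(\sqrt\alpha)}$ examples.*

*Proof.* After $O(\alpha\log d)$ epochs, the error is at most $1/2$ with probability at least $2/3$. Apply Theorem 4.7. ∎

**Remark 4.8 (Affine invariance).** The corollary covers streaming stochastic L-BFGS with $M$ correction pairs and $P$ threads whenever $M+P\le d^{0.16}$, words have polylogarithmic length, and batches are processed one example at a time. No choice of curvature pairs, step sizes or variance reduction removes its dependence on conditioning. The result does not cover rereading a fixed data set held outside the counted memory.

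**Remark 4.9 (The conjecture of [4]).** For each large fixed $\alpha$, Theorem 4.7 gives $d\cdot\kappa^{\Omega(1/\sqrt\alpha)}$ examples, which is the conjectured form, for memory up to $d^{7/6}$. By Theorem 2.1, the exponent of $\kappa$ cannot be made independent of $\alpha$.

## 5. Conclusion

With limited memory, exact Gaussian least squares at polynomial condition number takes $\exp\Theta(\sqrt{\log d\,\log\kappa})$ examples, for $\kappa\ge d$. The result is asymptotic, and its constants are far from practical. It remains open whether the lower bound extends from $d^{7/6}$ to nearly $d^2$ bits. Our proof loses memory in the batch condition (3) and by ending a merged step at every new call.
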